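# LadderCert: Post-deployment Certification for All Deterministic and Voting-based Model-Agnostic Defenders with Polynomial Overhead in Model Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate is usually established on a benign sample, but a deployed defender sees only a possibly patched copy of it. Certificates on such copies have so far been designed for one defender at a time. We show that they can be derived from the label recovery function alone, when guarantees are model-agnostic and cost is counted in evaluations of the base model.

For every deterministic recovery function of cost $q$, LadderCert keeps all predictions and certifies every radius up to $R$ that any $Q$-evaluation certifier could prove. Its radius drops by at most one under each further patch. It makes $O(qQ\log 2R)$ evaluations, and $\Omega(qQ)$ are necessary in the worst case when $q\le Q$.

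The construction extends to adaptive smoothing defenders whose votes average single evaluations, with polynomial overhead, high probability and a halved estimation tolerance. The restriction on votes is needed. If a vote may compare two evaluations of a model with multi-bit outputs, 18 evaluations can suffice before deployment while exponentially many, in the bit length of a patch, are required afterwards. We do not bound computation other than model evaluations.

## 1 Introduction

An adversarial patch overwrites a small region of an image to change the prediction of a deep learning model [Brown et al., 2017]. Certified recovery defenders wrap the model in a label recovery function and prove that no patch changes the recovered label of a given benign sample. Both masking-based defenders [Xiang et al., 2022] and smoothing-based defenders [Levine and Feizi, 2020] can do so for an arbitrary base model.

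After deployment, the benign sample is unavailable. Yatsura et al. [2023] observed that a certificate on the received input shows that its label equals the label of the unseen benign sample. Such a certificate is useful only if the attacker cannot suppress it. Zhou et al. [2026] showed that the standard masking certificate fails on every adversarially patched neighbor of a certified sample. Their defender, MRCert, repairs this for one patch by designing a new recovery function together with its certification function. They also described a recursion: each new layer of patches appears to demand a stronger defender.

This leaves a general question. *Must post-deployment certification be designed into a defender, or does every certified defender already admit it?*

We propose LadderCert, which derives a certification function from a given recovery function. Throughout, certificates must be valid for every base model, and cost means the number of model evaluations. Our contribution is threefold.

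1. **Deterministic defenders.** Every deterministic recovery function has a certification function that matches all certifiers within a given budget and loses at most one unit of radius per patch (Theorem 1). This closes the recursion without changing a prediction. The cost is optimal in the worst case up to a logarithm, when the budget is at least the cost of recovery (Theorem 4). The method also turns deterministic certified detection into certified recovery with such a certificate, at half the radius (Theorem 3).
2. **Smoothing defenders.** An analogous result holds with high probability for arbitrary adaptive and input-dependent smoothing, provided that each vote averages single evaluations. The overhead is polynomial and the estimation tolerance is halved (Theorem 2).
3. **A boundary.** With votes on pairs of multi-bit evaluations, post-deployment certification can be exponentially harder than pre-deployment certification, even if the recovery function is redesigned (Theorem 5).

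## 2 Preliminaries

Our main notation is as follows.

- $x$, $\hat x$: a benign sample and a received input
- $f$, $g$: the base model and the label recovery function
- $\mathbb A^j(x)$: the inputs reachable from $x$ by at most $j$ patches
- $q$, $Q$: the budgets for recovery and for pre-deployment certification
- $\rho$, $R$: a certified radius and its maximum value

### 2.1 Patch Attacks and Certified Recovery

**Model and patch.** Inputs form a finite set $\mathcal X$. The set $\mathbb A(x)=\mathbb A^1(x)$ of patched neighbors contains $x$, and $x'\in\mathbb A(x)$ if and only if $x\in\mathbb A(x')$. We put $\mathbb A^0(x)=\{x\}$. Our upper bounds use no other property of patches, so they apply to any symmetric attack relation on a finite set.

A *base model* is an arbitrary function $f:\mathcal Z\to\mathcal O$ between finite sets. The *points* of $\mathcal Z$ include masked, noisy or otherwise transformed images. The outputs may be labels or quantized scores. The *cost* of a procedure is its worst-case number of evaluations of $f$.

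**Deterministic recovery.** A deterministic recovery function of cost $q$ evaluates $f$ at up to $q$ adaptively chosen points and returns a label. PatchCleanser, MRCert and derandomized smoothing have this form.

A *claim* $(x,y,r)$, with an integer $r\ge1$, *holds* for $f$ if $g(w)=y$ for all $w\in\mathbb A^r(x)$.

**Voting-based recovery.** A *vote* consists of a distribution $\mu$ on $\mathcal Z$ and a function $\varphi:\mathcal Z\times\mathcal O\to[0,1]$. Its value is $\mathbb E_{u\sim\mu}\,\varphi(u,f(u))$. This is a statistical query in the sense of Kearns [1998].

Fix a tolerance $\tau\in(0,1]$. A voting-based recovery function assigns to every input a finite tree of depth at most $q$. Inner nodes carry votes, outgoing edges carry possible answers, and leaves carry labels. At each inner node, every number in $[0,1]$ is within $\tau/4$ of some answer. The votes may depend arbitrarily on the input and on earlier answers.

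A *run* is a root-to-leaf path. It is *$\sigma$-valid* for $f$ if each of its answers is within $\sigma$ of the value of the corresponding vote. Sampling produces a $\tau/2$-valid run with high probability. A claim $(x,y,r)$ *holds at tolerance $\sigma$* if every $\sigma$-valid run on every $w\in\mathbb A^r(x)$ ends in $y$.

Let $e^L$ bound the number of runs, summed over all inputs. With answers on a uniform grid, $L=\ln|\mathcal X|+O(q\log(2/\tau))$, and $\ln|\mathcal X|$ is at most the bit length of an image.

### 2.2 Pre-deployment Certificates

We compare against every possible model-agnostic certifier.

**Definition 1.** A claim is *$Q$-provable* for $f$ if some randomized test of cost at most $Q$

- accepts under $f$ with probability at least $2/3$, and
- accepts with probability at most $1/3$ under every base model for which the claim fails.

For voting-based recovery, the claim is taken at tolerance $\tau$.

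The test may be tailored to $x$ and even to $f$. In particular, it may use pixels that an attacker later overwrites. The definition includes Monte Carlo certificates. It excludes arguments that inspect the weights of the model.

### 2.3 Post-deployment Robustness Certificates

Let $g$ be deterministic. A function $\rho:\mathcal X\to\{0,\dots,R\}$ is *sound* if $g$ is constant on $\mathbb A^{\rho(x)}(x)$ for every $x$. It is *renewing* if

$$\rho(x')\ge\rho(x)-1\qquad\text{for all }x\in\mathcal X,\ x'\in\mathbb A(x).$$

Suppose that $\rho$ has both properties and that $\hat x\in\mathbb A^t(x)$. Then $\rho(\hat x)\ge t$ proves $g(\hat x)=g(x)$, which is the post-deployment certificate. Moreover, $\rho(x)\ge2t$ guarantees that this certificate is issued under every attack by $t$ patches, which is *round-trip certification*. Higher thresholds give all further levels of the recursion, up to $R$. The radius $2t$ cannot be lowered, because round-trip certification forces $g$ to be constant on $\mathbb A^{2t}(x)$.

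## 3 Motivation and Challenges

A proof of robustness around $x$ also proves robustness on every smaller ball inside the certified one. A short proof for $\hat x$ therefore exists, but the attacker may have erased the pixels that say which evaluations it uses. The following standard fact describes what remains [Aaronson, 2008].

**Property 1 (Hidden weights).** *If a claim is $Q$-provable for $f$, there is a weight function $\nu:\mathcal Z\to[0,\infty)$ of total weight at most $3Q$ such that*

$$\nu\bigl(\{u:f'(u)\ne f(u)\}\bigr)\ge1$$

*for every base model $f'$ for which the claim fails.*

*Idea of proof.* Weight each point by the probability that the test evaluates it. The appendix gives the details.

The deployed defender does not know $\nu$. This causes a different difficulty for each family of defenders.

*Deterministic recovery.* If the pre-deployment test is also deterministic, one transfer of its certificate follows from the argument of Blum and Impagliazzo [1987]. Choose a hypothetical execution of $g$ that violates the claim and has not yet been refuted, and evaluate all of its points. Each such round uncovers a new point of the hidden proof, so $Q$ rounds suffice. However, the resulting proof has size $qQ$. Renewing that proof in the same way costs up to $q^2Q$, and $k$ transfers cost up to $q^kQ$. Closing the recursion requires a certificate that does not grow when it is renewed.

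*Voting-based recovery.* A vote can depend on exponentially many points, so a hypothetical run cannot be evaluated in full. There can also be exponentially many runs, each with its own noise distributions, so they cannot be sampled one by one.

## 4 Methodology

### 4.1 Overview of LadderCert

Given $\hat x$, LadderCert first runs $g$ to obtain a label $y$. For each radius $j$, it considers every hypothetical execution of $g$ on $\mathbb A^j(\hat x)$ that returns another label. These executions depend on $g$ but not on the actual base model. LadderCert measures how strongly the actual model contradicts them and compares the result with a ladder of thresholds, one for each radius.

### 4.2 Loads and the Threshold Ladder

A *record* is a partial function $h$ from $\mathcal Z$ to $\mathcal O$, possibly carrying a tag. It *conflicts* with $f$ at $u$ if $u\in\operatorname{dom}h$ and $h(u)\ne f(u)$. The *load* of a distribution $\lambda$ on records is

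$$\max_{u\in\mathcal Z}\ \Pr_{h\sim\lambda}[h\text{ conflicts with }f\text{ at }u].$$

For a finite family $\mathbb B$ of records, let $\ell(\mathbb B)$ be the minimum load of a distribution on $\mathbb B$. Define $\ell_K(\mathbb B)$ in the same way, with the maximum restricted to $u\in K$. A maximum over no points is $0$, and both quantities are $+\infty$ if $\mathbb B$ is empty.

The value $\ell_K(\mathbb B)$ is determined by the evaluations on $K$. It is nondecreasing in $K$, nonincreasing in $\mathbb B$, and at most $\ell(\mathbb B)$. If $\ell(\mathbb B)>0$, every record in $\mathbb B$ conflicts with $f$ somewhere.

Our **first insight** is to certify a lower bound on $\ell$. This quantity does not depend on which proof was found, so a neighboring input inherits the bound without loss. Estimating $\ell$ introduces a small error, which we absorb by using a slightly lower threshold at each smaller radius.

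**Procedure Ladder.** The input is a chain $\mathbb B_1\subseteq\dots\subseteq\mathbb B_R$ and a number $\theta\in(0,1]$. Set

$$\theta_j=\theta\,\frac{R+j}{2R}\quad(0\le j\le R),\qquad \eta=\frac\theta4,\qquad T=\Bigl\lceil\frac{\ln 2R}{\eta}\Bigr\rceil .$$

Start with $K=\emptyset$ and $\alpha_0\equiv0$. For $t=1,\dots,T$:

1. Let $j_t$ be the largest $j\in\{1,\dots,R\}$ with $\ell_K(\mathbb B_j)\ge\theta_{j-1}$, or $0$ if there is none. If $j_t=R$, return $J=R$.
2. By a fixed rule, choose a distribution $\lambda_t$ attaining $\ell_K(\mathbb B_{j_t+1})$.
3. Set $\alpha_t(u)=(1-\eta)\alpha_{t-1}(u)+\eta\Pr_{h\sim\lambda_t}[u\in\operatorname{dom}h]$.
4. Evaluate $f$ at every $u\notin K$ with $\alpha_t(u)\ge\eta$, and add these points to $K$.

Finally, return $J=j_T$ and the distribution $\lambda$ proportional to $\sum_t(1-\eta)^{T-t}\lambda_t$.

Step 4 evaluates each point before it can acquire a large load. The error of the moving average then decays geometrically, so $R$ separate thresholds cost only a factor $\log 2R$.

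**Lemma 1 (Threshold ladder).** *If every record has at most $q$ points, Ladder makes at most $qT$ evaluations and has the following properties.*

- *(a) If $J\ge1$, then $\ell(\mathbb B_J)\ge\theta_{J-1}>0$.*
- *(b) If $J<R$, then $\lambda$ is a distribution on $\mathbb B_{J+1}$ of load less than $\theta_{J+1}$.*
- *(c) If $\ell(\mathbb B_j)\ge\theta_j$, then $J\ge j$.*
- *(d) Let $J'$ be the output on a second chain, with the same $f$ and $\theta$. If $\mathbb B'_{j-1}\subseteq\mathbb B_j$ for $2\le j\le R$, then $J'\ge J-1$.*

### 4.3 Certification of Deterministic Defenders

The *trace* of an execution is the record of the points it evaluates and the outputs it receives. Let $\mathbb B_j(x,y)$ consist of the traces of all executions of $g$, on inputs in $\mathbb A^j(x)$ and under any base model, that return a label other than $y$. Define $\rho(x)$ as the output of Ladder on the chain $\mathbb B_j(x,g(x))$ with $\theta=1/(3Q)$.

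**Theorem 1 (Certification of deterministic defenders).** *Let $g$ be a deterministic recovery function of cost $q$, and let $Q,R\ge1$ be integers. The deterministic procedure $\rho$ has cost at most*

$$q+q\lceil12\,Q\ln2R\rceil .$$

*For every base model:*

- *(i) $\rho$ is sound for $g$;*
- *(ii) $\rho(x)\ge r$ whenever a claim $(x,y,r)$ with $r\le R$ is $Q$-provable;*
- *(iii) $\rho$ is renewing.*

The procedure needs only the budget $Q$ of the pre-deployment certifier, and never runs that certifier. Clean accuracy is unchanged because $g$ is unchanged. For $2t\le R$ and every dataset, the round-trip certified accuracy against $t$ patches is at least the certified accuracy against $2t$ patches of any $Q$-evaluation model-agnostic certifier for $g$.

For example, the two-patch version of PatchCleanser can certify adversarially patched inputs with its existing recovery function. The obstruction found by Zhou et al. [2026] lies in its particular certification function.

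### 4.4 Certification of Voting-based Defenders

Our **second insight** is to replace each run by a small sample of points, drawn jointly for all of its votes and coordinated across all runs. Coordination lets one small set of evaluations refute many runs. Joint sampling prevents a hypothetical attacker from moving two similar votes in different directions merely because their samples differ.

The *seed* $U$ consists of independent uniform numbers $U(u)\in[0,1)$, one for each $u\in\mathcal Z$. It is drawn once, independently of $f$, and shared by all inputs.

Pad every run $\pi$ to exactly $q$ votes $(\mu_i,\varphi_i)$, using $\varphi_i\equiv0$ and answer $0$ where needed. Let $a_\pi\in\mathbb R^q$ be its vector of answers. For a positive integer $\Lambda$, define

$$m_\pi(u)=\sum_{i=1}^q\mu_i(u),\qquad p_\pi(u)=\min\{1,\Lambda m_\pi(u)\},\qquad S_\pi=\{u:U(u)<p_\pi(u)\}.$$

Write $V_\pi(u,o)=(\mu_i(u)\varphi_i(u,o))_{i\le q}$. The true vote values of a base model $f'$, and the sampled vote values of an assignment $h:S_\pi\to\mathcal O$, are

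$$E_\pi(f')=\sum_{u\in\mathcal Z}V_\pi(u,f'(u)),\qquad \widehat E_\pi(h)=\sum_{u\in S_\pi}\frac{V_\pi(u,h(u))}{p_\pi(u)} .$$

The next lemma says that choosing outputs after seeing the sample gives almost no extra power.

**Lemma 2 (Simulation of sampled attackers).** *Fix a run $\pi$ and nonempty sets $O_u\subseteq\mathcal O$ for $u\in\mathcal Z$, independently of $U$. Let $\Lambda\ge12q/\tau$. Except with probability at most*

$$\xi=2\,(108q/\tau)^q\,e^{-\Lambda\tau^2/432},$$

*we have $|S_\pi|\le2q\Lambda$, and the following holds. For every $h:S_\pi\to\mathcal O$ with $h(u)\in O_u$ on $S_\pi$, there is a base model $f'$ with $f'(u)\in O_u$ everywhere and*

$$\|\widehat E_\pi(h)-E_\pi(f')\|_\infty\le\tau/4 .$$

Now let $\mathbb B_j(x,y)$ consist of all assignments $h:S_\pi\to\mathcal O$ such that

- $\pi$ is a run on an input in $\mathbb A^j(x)$ whose label is not $y$,
- $|S_\pi|\le2q\Lambda$, and
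- $\|\widehat E_\pi(h)-a_\pi\|_\infty\le3\tau/4$.

Define $\rho_U(x,y)$ as the output of Ladder on this chain with $\theta=1/(12qQ\Lambda)$.

**Theorem 2 (Certification of voting-based defenders).** *Let $g$ be a voting-based recovery function with parameters $q,\tau,L$. For integers $Q,R\ge1$ and $\delta\in(0,1)$, take*

$$\Lambda=\Bigl\lceil\frac{432}{\tau^2}\Bigl(q\ln\frac{108q}{\tau}+2L+\ln\frac{6R}{\delta}\Bigr)\Bigr\rceil .$$

*Then $\rho_U$ has cost $O(q^2\Lambda^2Q\log2R)$. For every base model, with probability at least $1-\delta$ over $U$, the following hold simultaneously for all $x$ and $y$:*

- *(i) if $\rho_U(x,y)=r\ge1$, the claim $(x,y,r)$ holds at tolerance $\tau/2$;*
- *(ii) if $(x,y,r)$ is $Q$-provable at tolerance $\tau$ and $r\le R$, then $\rho_U(x,y)\ge r$.*

*Moreover, for every seed and every base model:*

- *(iii) $\rho_U(x',y)\ge\rho_U(x,y)-1$ for all $x$, $y$ and $x'\in\mathbb A(x)$.*

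Since the guarantee covers all inputs at once, the attacker may know the seed.

### 4.5 From Detection to Post-deployment Recovery

MRCert is built from consistency checks that were first used for detection [McCoyd et al., 2020]. This step also works in general.

A deterministic *detector* returns a label or a warning. It is *$2R$-separating* if, under every base model, no two inputs within $2R$ patches receive different labels. Requiring unanimity under all combinations of $2R$ covering masks is one example. In this subsection, $f(\hat x)$ denotes the base prediction on $\hat x$.

**Theorem 3 (Certification from detection).** *Let $D$ be a deterministic $2R$-separating detector of cost $Q$, and let $Q'\ge Q$. There is a deterministic pair $(g,\rho)$ of cost at most $1+Q\lceil32Q'\ln(2R+2)\rceil$ such that, for every base model:*

- *(i) $\rho$ is sound and renewing;*
- *(ii) $g(x)=D(x)$ and $\rho(x)=R$ whenever $D(x)$ is a label;*
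- *(iii) if $g(\hat x)\ne f(\hat x)$, then $g'(\hat x)=g(\hat x)$ for every competitor $g'$.*

*Here a competitor is a deterministic recovery function of cost at most $Q'$ that, under every base model, returns $D(x)$ throughout $\mathbb A^R(x)$ whenever $D(x)$ is a label.*

Part (iii) concerns clean accuracy. The base prediction is overridden only where every competitor must override it in the same way.

The appendix contains all proofs.

## 5 Evaluation

We evaluate LadderCert analytically, by comparing it with all possible post-deployment methods.

### 5.1 Setup

Fix a pre-deployment certifier. A *post-deployment scheme* for it has two parts. The first is an arbitrary labeling $g^*_f$ of the inputs for each base model $f$. The second is a randomized procedure $c$ that returns a label or abstains. For every $f$ we require:

- **Soundness.** If $g^*_f$ is not identically $y$ on $\mathbb A(\hat x)$, then $\Pr[c(\hat x)=y]\le1/3$.
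- **Completeness.** If the pre-deployment certifier accepts $(x,y,2)$ with probability one, then $\Pr[c(\hat x)=y]\ge2/3$ for every $\hat x\in\mathbb A(x)$.

Only $c$ is charged for evaluations. A scheme may therefore redesign the recovery function at no cost.

Our examples use a square image whose side is three times the side of the square patch. Each of its four corner cells has the size of a patch and holds $b$ bits. A patch can overwrite any one corner cell but cannot touch two. We write their contents as $(k;s_1,s_2,s_3)$, and our defenders ignore all other pixels.

### 5.2 Results and Analysis

#### RQ1: Can deterministic defenders be certified with fewer evaluations?

**Theorem 4 (Product lower bound).** *Let $1\le q\le Q$ and $b\ge Q\lceil\log_2(q+1)\rceil$. There is a deterministic recovery function of cost at most $3q$, with a deterministic model-agnostic certifier of cost at most $Q$, for which every post-deployment scheme has cost at least $qQ/12$.*

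In this range, Theorem 1 is optimal up to the factor $\log2R$. Renewal at all levels thus costs little more, in the worst case, than one round trip. The same example shows that the quadratic cost in Theorem 3, with $Q'=Q$, is necessary for $R=2$.

#### RQ2: Can every randomized defender be certified after deployment?

A *pair vote* has value $\mathbb E\,\varphi(f(u),f(u'))$, where $(u,u')$ is drawn from a joint distribution. An example is the probability that two images receive the same output when the same noise is applied to both. Runs and claims are defined as before.

**Theorem 5 (Exponential lower bound for pair votes).** *Let the base model have $b$-bit outputs. There is a recovery function that uses three pair votes at tolerance $1/4$, with a randomized model-agnostic certifier of cost at most $18$, for which every post-deployment scheme has cost at least $2^{b/2}/3$.*

Here $q$, $Q$ and $\tau$ are constants and $L=O(b)$. An extension of Theorem 2 to pair votes would give a scheme of cost polynomial in $b$, so no such extension exists.

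#### Summary and discussion

Measured in model evaluations, post-deployment certification needs no special design for deterministic defenders or for defenders that average single evaluations. With votes on pairs, it can be infeasible under every design.

These results have three limits.

- Ladder solves linear programs over the executions of $g$. They do not involve the network's weights, but they can be exponentially large. We claim no bound on running time or on seed length.
- For a small fixed mask set, evaluating every mutant is cheaper than our general bound. We claim no speedup for MRCert itself.
- LadderCert certifies robustness that a recovery function already has. Theorems 1 and 2 do not make that function more robust.

## 6 Related Work

Derandomized smoothing [Levine and Feizi, 2020] and PatchCleanser [Xiang et al., 2022] are standard model-agnostic approaches to patch recovery. Post-deployment certificates were given for voting by Yatsura et al. [2023] and for masking by Zhou et al. [2026], whose work is the closest to ours. Both treat specific recovery rules. Blum et al. [2022] use an exact check of the same kind to boost robust learners.

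Tramèr [2022] converts detection into classification at half the radius by an exhaustive search. For deterministic model-agnostic detectors, Theorem 3 needs only nearly quadratically many model evaluations and also supplies a renewing certificate. Ashtiani et al. [2020] study the queries needed to estimate the robust loss of a black-box classifier from a known hypothesis class.

Our tools have several sources. The greedy argument in Section 3 is due to Blum and Impagliazzo [1987]. The quantity $1/\ell$ is a form of fractional block sensitivity, which corresponds to randomized certificate complexity [Aaronson, 2008; Tal, 2013; Gilmer et al., 2016]. Linear programs guide the choice of queries in Cicalese and Laber [2011] and Maehara and Yamaguchi [2020].

Scores that change little between neighboring inputs are common in differential privacy [Dwork and Lei, 2009]. Brown et al. [2023] obtain one from a sequence of thresholds, and Steinke and Steinke [2025] obtain one from black-box evaluations on a covering design.

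Lemma 2 combines coordinated sampling [Brewer et al., 1972] with the empirical approximation of Minkowski sums, as used for zonoids by Bourgain et al. [1989]. Theorem 5 uses the classical lower bound for Simon's problem [Simon, 1997] and an auxiliary table in the manner of proofs of proximity [Ben-Sasson et al., 2006].

## 7 Conclusion

For every deterministic recovery function, model-agnostic certificates can be carried past deployment and renewed after each further patch, with unchanged predictions and polynomially many more model evaluations. The result extends to adaptive smoothing by single-evaluation votes, with high probability and a halved tolerance. It fails exponentially for votes on pairs of multi-bit evaluations.

## Appendix A: Formal Proof

### A.1 Property 1 (Hidden weights)

Let $\nu(u)$ be three times the probability that the test evaluates $u$ under $f$. The total weight is at most $3Q$.

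Suppose that the claim fails for $f'$, and run the test under $f$ and $f'$ with the same coins. The two executions coincide unless the execution under $f$ evaluates a point where the models differ. Their acceptance probabilities differ by at least $1/3$, so this event has probability at least $1/3$. A union bound gives $\nu(\{u:f'(u)\ne f(u)\})\ge1$. ∎

### A.2 Lemma 1 (Threshold ladder)

If $j_t<R$, maximality of $j_t$ gives

$$\ell_K(\mathbb B_{j_t+1})<\theta_{j_t}.\tag{1}$$

In particular, this family is nonempty and Step 2 is well defined.

*Cost.* If $u$ is evaluated in round $t$, then

$$\eta\le\alpha_t(u)\le\eta\sum_{s\le t}\Pr_{h\sim\lambda_s}[u\in\operatorname{dom}h].$$

Each evaluated point therefore contributes at least $1$ to $\sum_u\sum_s\Pr_{h\sim\lambda_s}[u\in\operatorname{dom}h]$. This double sum is at most $qT$.

*(a)* When $J$ is selected in Step 1, we have $\ell(\mathbb B_J)\ge\ell_K(\mathbb B_J)\ge\theta_{J-1}$.

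*(b)* Since $K$ only grows, $j_1\le\dots\le j_T=J$. Hence every $\lambda_t$ is supported on $\mathbb B_{J+1}$. Put $\beta_0\equiv0$ and

$$\beta_t(u)=(1-\eta)\beta_{t-1}(u)+\eta\Pr_{h\sim\lambda_t}[h\text{ conflicts with }f\text{ at }u].$$

Then $\beta_t\le\alpha_t$. We show by induction that $\beta_t(u)\le\theta_J$.

- If $u\notin K$ at the start of round $t$, then $\alpha_{t-1}(u)<\eta$. So $\beta_t(u)\le\alpha_t(u)<2\eta=\theta_0\le\theta_J$.
- If $u\in K$ at the start of round $t$, then by (1) its conflict probability under $\lambda_t$ is less than $\theta_{j_t}\le\theta_J$. So $\beta_t(u)$ is a convex combination of two numbers that are at most $\theta_J$.

The conflict probability of $\lambda$ at $u$ equals $\beta_T(u)/(1-(1-\eta)^T)$, and $(1-\eta)^T<e^{-\eta T}\le1/(2R)$. Since $J+1\le R$,

$$1-(1-\eta)^T>1-\frac1{2R}\ge1-\frac1{R+J+1}=\frac{\theta_J}{\theta_{J+1}} .$$

Thus $\lambda$ has load less than $\theta_{J+1}$.

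*(c)* If $J<j$, then (b) gives $\ell(\mathbb B_j)\le\ell(\mathbb B_{J+1})<\theta_{J+1}\le\theta_j$.

*(d)* There is nothing to prove if $J\le1$. Otherwise, (a) gives $\ell(\mathbb B'_{J-1})\ge\ell(\mathbb B_J)\ge\theta_{J-1}$. Applying (c) to the second chain gives $J'\ge J-1$. ∎

### A.3 Theorem 1 (Certification of deterministic defenders)

Computing $g(x)$ costs at most $q$. Lemma 1, with $\eta=1/(12Q)$, gives the rest of the cost.

*(i)* Let $J=\rho(x)\ge1$. If $g(w)\ne g(x)$ for some $w\in\mathbb A^J(x)$, the actual trace of $g$ on $w$ belongs to $\mathbb B_J(x,g(x))$. It has no conflict with $f$, so this family has $\ell=0$. This contradicts Lemma 1(a).

*(ii)* A $Q$-provable claim holds for $f$, so $y=g(x)$. Take $\nu$ from Property 1. For $h\in\mathbb B_r(x,y)$, let $f_h$ equal $h$ on $\operatorname{dom}h$ and $f$ elsewhere. Under $f_h$, the function $g$ follows the trace $h$ on some input in $\mathbb A^r(x)$ and returns a label other than $y$. The claim therefore fails for $f_h$, and the conflicts of $h$ have total weight at least $1$.

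Averaging over any distribution $\lambda$ on $\mathbb B_r(x,y)$ gives

$$1\le\sum_u\nu(u)\Pr_{h\sim\lambda}[h\text{ conflicts with }f\text{ at }u]\le3Q\cdot\operatorname{load}(\lambda).$$

Hence $\ell(\mathbb B_r(x,y))\ge\theta\ge\theta_r$, which also holds if the family is empty. Lemma 1(c) gives $\rho(x)\ge r$.

*(iii)* Let $x'\in\mathbb A(x)$. We may assume $\rho(x)\ge2$. By (i), $g(x')=g(x)=:y$. Since $\mathbb A^{j-1}(x')\subseteq\mathbb A^j(x)$, we have $\mathbb B_{j-1}(x',y)\subseteq\mathbb B_j(x,y)$. Lemma 1(d) applies. ∎

### A.4 Lemma 2 (Simulation of sampled attackers)

We use four standard facts.

- **Chernoff.** A sum of independent indicators with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$.
- **Bernstein.** A sum of independent centered variables, each bounded by $M$ in absolute value and with total variance at most $v$, exceeds $t$ with probability at most $\exp(-t^2/(2v+2Mt/3))$.
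- **Nets.** For $0<\kappa\le1$, the unit ball of any norm on $\mathbb R^q$ contains a $\kappa$-net of size at most $(3/\kappa)^q$.
- **Shapley–Folkman** [Starr, 1969]. Given finitely many nonempty sets $W_u\subseteq\mathbb R^q$, every point of $\sum_u\operatorname{conv}W_u$ is a sum of points $z_u\in\operatorname{conv}W_u$ with $z_u\in W_u$ for all but at most $q$ indices.

Drop the subscript $\pi$ and put $\varepsilon=\tau/4$. Since $\mathbb E|S|\le q\Lambda$, we have $|S|\le2q\Lambda$ except with probability $e^{-q\Lambda/3}$.

Let $I=\{u:0<p(u)<1\}$. On $I$ we have $p(u)=\Lambda m(u)$ and $m(u)<1/\Lambda$. For $c\in\mathbb R^q$ with $\|c\|_1\le1$, define

$$s_u(c)=\max_{o\in O_u}\langle c,V(u,o)\rangle,\qquad s(c)=\sum_{u\in I}s_u(c),\qquad \hat s(c)=\sum_{u\in I\cap S}\frac{s_u(c)}{p(u)} .$$

*One direction.* We have $|s_u(c)|\le\sum_i|c_i|\mu_i(u)\le m(u)$. Hence $|s_u(c)|/p(u)\le1/\Lambda$ on $I$, and $\sum_u|s_u(c)|\le1$. So $\hat s(c)-s(c)$ is a sum of independent centered variables bounded by $1/\Lambda$, with total variance at most

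$$\sum_{u\in I}\frac{s_u(c)^2}{p(u)}\le\frac1\Lambda .$$

By Bernstein's inequality, it exceeds $\varepsilon/3$ with probability at most $e^{-\Lambda\varepsilon^2/27}$.

*All directions.* Apply this bound on a $\kappa$-net of the $\ell_1$ ball with $\kappa=\varepsilon/(9q)$. Together with the bound on $|S|$, the failure probability is at most

$$e^{-q\Lambda/3}+(27q/\varepsilon)^qe^{-\Lambda\varepsilon^2/27}\le\xi .$$

Assume that no failure occurs. Since $|s_u(c)-s_u(c')|\le\sum_i|c_i-c_i'|\mu_i(u)$, the function $s$ is $1$-Lipschitz in $\ell_1$. Likewise, $\hat s$ is Lipschitz with constant $|S|/\Lambda\le2q$. Therefore

$$\hat s(c)\le s(c)+\frac\varepsilon3+(2q+1)\kappa\le s(c)+\frac{2\varepsilon}3\qquad\text{whenever }\|c\|_1\le1.\tag{2}$$

*Constructing $f'$.* Given $h$, let $\hat z=\sum_{u\in I\cap S}V(u,h(u))/p(u)$. Then $\langle c,\hat z\rangle\le\hat s(c)$. The function $s$ is the support function of the compact convex set

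$$Z=\sum_{u\in I}\operatorname{conv}\{V(u,o):o\in O_u\}.$$

By (2) and the separating hyperplane theorem, some $z\in Z$ satisfies $\|\hat z-z\|_\infty\le2\varepsilon/3$.

Decompose $z$ by the Shapley–Folkman lemma. Replace each of the at most $q$ exceptional summands by any $V(u,o)$ with $o\in O_u$. All coordinates of both the old and the new summand lie in $[0,1/\Lambda]$. Each coordinate of the sum therefore changes by at most $q/\Lambda\le\varepsilon/3$. This gives values $f'(u)\in O_u$ on $I$ with

$$\Bigl\|\hat z-\sum_{u\in I}V(u,f'(u))\Bigr\|_\infty\le\varepsilon .$$

Points with $p(u)=1$ belong to $S$, and we set $f'(u)=h(u)$ there. They contribute equally to $E(f')$ and $\widehat E(h)$. Points with $p(u)=0$ contribute to neither, and we choose $f'(u)\in O_u$ arbitrarily. ∎

### A.5 Theorem 2 (Certification of voting-based defenders)

Every record has at most $2q\Lambda$ points. By Lemma 1, the cost is at most $2q\Lambda\lceil48qQ\Lambda\ln2R\rceil$. For $x'\in\mathbb A(x)$ we have $\mathbb B_{j-1}(x',y)\subseteq\mathbb B_j(x,y)$, so Lemma 1(d) gives (iii).

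*The good event.* Fix $f$. Every input has a $\tau$-valid run, so the label $y$ of a provable claim $(x,y,r)$ is the label of a run on $x$. There are therefore at most $Re^L$ provable claims with $r\le R$. For each of them, fix $\nu$ from Property 1 before drawing $U$, and define

$$C=\{u:U(u)<2q\Lambda\nu(u)\},\qquad H_\pi=\{u:m_\pi(u)>2q\nu(u)\}.$$

We require three kinds of events.

1. For every run, the conclusion of Lemma 2 holds with $O_u=\{f(u)\}$.
2. For every such claim and every run $\pi$, it holds with $O_u=\mathcal O$ on $H_\pi$ and $O_u=\{f(u)\}$ elsewhere.
3. For every such claim, $|C|\le12qQ\Lambda$.

Since $\mathbb E|C|\le6qQ\Lambda$, each event of the third kind fails with probability at most $e^{-2qQ\Lambda}\le\xi$. There are at most $3Re^{2L}$ events in total. Our choice of $\Lambda$ gives $\Lambda\ge12q/\tau$ and $\xi\le\delta/(3Re^{2L})$. So all events hold with probability at least $1-\delta$. Assume that they do.

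*(i)* Let $r=\rho_U(x,y)\ge1$. Suppose that a $\tau/2$-valid run $\pi$ on an input in $\mathbb A^r(x)$ has a label other than $y$. By event 1, $|S_\pi|\le2q\Lambda$ and

$$\|\widehat E_\pi(f|_{S_\pi})-a_\pi\|_\infty\le\tau/4+\tau/2 .$$

Thus $f|_{S_\pi}\in\mathbb B_r(x,y)$. This record has no conflict with $f$, which contradicts Lemma 1(a).

*(ii)* We show that every $h\in\mathbb B_r(x,y)$ conflicts with $f$ at a point of $C$. Suppose that some $h$, arising from a run $\pi$, does not.

If $u\in S_\pi\setminus H_\pi$, then $U(u)<\Lambda m_\pi(u)\le2q\Lambda\nu(u)$. Hence $u\in C$ and $h(u)=f(u)$. Event 2 now gives a base model $f'$ that equals $f$ outside $H_\pi$ and satisfies

$$\|E_\pi(f')-a_\pi\|_\infty\le\tau/4+3\tau/4=\tau .$$

So $\pi$ is $\tau$-valid for $f'$, and the claim fails for $f'$. However,

$$\nu(H_\pi)\le\frac1{2q}\sum_um_\pi(u)=\frac12 ,$$

which contradicts Property 1.

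Consequently, under any distribution on $\mathbb B_r(x,y)$, the conflict probabilities at the points of $C$ sum to at least $1$. By event 3, $\ell(\mathbb B_r(x,y))\ge1/(12qQ\Lambda)=\theta$. Lemma 1(c) gives $\rho_U(x,y)\ge r$. ∎

### A.6 Theorem 3 (Certification from detection)

For $1\le j\le R+1$, let $\mathbb B_j(\hat x)$ consist of the traces of all executions of $D$, on inputs in $\mathbb A^{j-1}(\hat x)$ and under any base model, that return a label. Tag each trace with its input and label. Run Ladder on this chain of length $R+1$ with $\theta=1/(8Q')$, and call the output $J(\hat x)$.

- If $J(\hat x)\le R$, Lemma 1(b) supplies a distribution $\lambda_{\hat x}$ of load less than $\theta$ on traces from $\mathbb A^{J(\hat x)}(\hat x)$. Let $g(\hat x)$ be its most likely label, and let $\rho(\hat x)=R-J(\hat x)$.
- Otherwise, let $g(\hat x)=f(\hat x)$ and $\rho(\hat x)=0$.

Lemma 1 gives the cost. By Lemma 1(d) and symmetry of $\mathbb A$, the values of $J$ on neighbors differ by at most one. Hence $\rho=\max\{0,R-J\}$ is renewing.

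*Agreement.* Let $\lambda$ and $\lambda'$ have loads less than $\theta$ and be supported on traces from a common ball $\mathbb A^R(w)$. We show that one label has probability greater than $3/4$ under both.

Two such traces with different labels must assign different values to a common point. Otherwise one base model would extend both, and $D$ would not be $2R$-separating. So one of the traces conflicts with $f$ at a point in the domain of the other. For independent draws from $\lambda$ and $\lambda'$, this has probability less than $2Q\theta\le1/4$.

Apply this bound to two draws from the same distribution. The squared label probabilities sum to more than $3/4$, so some label has probability greater than $3/4$. If these labels differed for $\lambda$ and $\lambda'$, independent draws would have different labels with probability greater than $9/16$, a contradiction.

*(i)* It remains to prove soundness. Let $\rho(\hat x)\ge1$ and $w\in\mathbb A^{\rho(\hat x)}(\hat x)$. Then $J(w)\le J(\hat x)+\rho(\hat x)=R$. Both $\lambda_{\hat x}$ and $\lambda_w$ are supported on traces from $\mathbb A^R(w)$, so agreement gives $g(w)=g(\hat x)$.

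*(ii)* If $D(x)$ is a label, its actual trace belongs to every $\mathbb B_j(x)$ and has no conflict with $f$. Lemma 1(a) forces $J(x)=0$. Agreement between $\lambda_x$ and the point mass on this trace gives $g(x)=D(x)$.

*(iii)* If $g(\hat x)\ne f(\hat x)$, then $J(\hat x)\le R$. Let $K'$ be the set of points that $g'$ evaluates on $\hat x$ under $f$. A trace drawn from $\lambda_{\hat x}$ has label $g(\hat x)$ with probability greater than $3/4$. It conflicts with $f$ on $K'$ with probability at most $Q'\theta=1/8$. So some trace has this label and no conflict on $K'$.

Overwrite $f$ by that trace to obtain $f'$. Under $f'$, the detector assigns this label to an input within $R$ patches of $\hat x$, so $g'$ must return it on $\hat x$. The executions of $g'$ on $\hat x$ under $f$ and $f'$ are identical. ∎

### A.7 A Common Step for the Lower Bounds

In the inputs named below, all pixels outside the corner cells are zero. Write $\mathbf 0=(0;0,0,0)$.

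**Lemma 3 (Two kinds of proof).** *Every post-deployment scheme satisfies the following under every base model.*

- *(a) If the pre-deployment certifier surely accepts $((k;0,0,0),0,2)$ for some $k$, then $\Pr[c(\mathbf 0)=0]\ge2/3$.*
- *(b) If it surely accepts $((0;s,s,s),1,2)$ for some $s$, then $\Pr[c(\mathbf 0)=0]\le1/3$.*

*Proof.* Part (a) is completeness, since $\mathbf 0$ is a neighbor of $(k;0,0,0)$.

For (b), completeness makes $c$ return $1$ on $(0;0,s,s)$ with probability at least $2/3$. Soundness then forces $g^*_f(0;0,0,s)=1$. This input is a neighbor of $\mathbf 0$, so soundness at $\mathbf 0$ gives the bound. ∎

### A.8 Theorem 4 (Product lower bound)

*The defender.* Let the base model be a table of bits with $Q$ rows and $q$ columns. A cell content *names* row $i\in\{1,\dots,Q\}$ if it is the binary representation of $i$. The content $k$ of the first cell encodes a choice of one column in each row. By the assumption on $b$, every such choice can be encoded.

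Let $g(k;s_1,s_2,s_3)=1$ if some $s_i$ names a row of ones, and let it be $0$ otherwise. This costs at most $3q$.

*The certifier.* It accepts only two kinds of claims.

- It accepts $(x,1,2)$ if $s_1=s_2=s_3$ and this content names a row of ones. This is sound because two patches leave one of these three cells intact.
- It accepts $(x,0,2)$ if all $Q$ entries selected by $k$ are zero. This is sound because there is then no row of ones, and $g\equiv0$.

Its cost is at most $Q$.

*The bound.* Let $c$ have cost $N$, and consider a table with exactly one zero in each row. Lemma 3(a) applies to this table. Lemma 3(b) applies once any one of the zeros is changed to a one. By the coupling in A.1, $c(\mathbf 0)$ evaluates each zero with probability at least $1/3$. It therefore finds at least $Q/3$ zeros in expectation.

Now place the zeros independently and uniformly in their rows. An evaluation in a row with fewer than $q/2$ previously evaluated entries finds a new zero with probability at most $2/q$. Such evaluations find at most $2N/q$ zeros in expectation. All other evaluations lie in at most $2N/q$ rows, each containing one zero. Hence $Q/3\le4N/q$, that is, $N\ge qQ/12$. ∎

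For the remark on Theorem 3, take $q=Q$ and run both tests. Return the accepted label, or a warning if neither test accepts. This detector has cost at most $2Q$. It is $4$-separating, because no base model permits both labels. Any pair $(g,\rho)$ satisfying parts (i) and (ii) of Theorem 3 with $R=2$ yields a post-deployment scheme, so it costs at least $Q^2/12$.

### A.9 Theorem 5 (Exponential lower bound for pair votes)

*The defender.* Let the base model consist of a table $F$ and tables $G_k$ for $k\in\{0,1\}^b$, each mapping $\{0,1\}^b$ to itself. For a cell content $s$, consider the pair vote

$$\gamma(s)=\Pr_r[F(r)=F(r\oplus s)],\qquad r\text{ uniform in }\{0,1\}^b .$$

The recovery function asks for $\gamma(s_1)$, $\gamma(s_2)$ and $\gamma(s_3)$. It returns $1$ if the answer for some $s_i\ne0$ is at least $1/2$, and returns $0$ otherwise.

*The certifier.* It again accepts only two kinds of claims.

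For $(x,1,2)$, it requires $s_1=s_2=s_3=s\ne0$ and checks $F(r)=F(r\oplus s)$ at four independent uniform points $r$. Two patches leave one copy of $s$ intact. So if the claim fails at tolerance $1/4$, then $\gamma(s)<3/4$. The test then accepts with probability at most $(3/4)^4<1/3$.

For $(x,0,2)$, it checks $G_k(F(r))=r$ at nine independent uniform points, using at most 18 evaluations. Let $\zeta$ be the fraction of points $r$ that fail this check. The table $F$ is injective on the remaining points, so $\gamma(s)\le2\zeta$ for every $s\ne0$. If the claim fails at tolerance $1/4$, some $s\ne0$ has $\gamma(s)\ge1/4$. Then $\zeta\ge1/8$, and the test accepts with probability at most $(7/8)^9<1/3$.

*The bound.* Let $\sigma$ be a uniformly random permutation of $\{0,1\}^b$. Consider three distributions of base models.

- $\mathcal D_*$: $F=\sigma$, and every $G_k$ is identically zero.
- $\mathcal D_0$: as in $\mathcal D_*$, except that $G_k=\sigma^{-1}$ for one uniformly random $k$.
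- $\mathcal D_1$: every $G_k$ is identically zero, and $F(r)=\sigma(\min\{r,r\oplus s\})$ for one uniformly random $s\ne0$. The minimum is lexicographic.

Lemma 3(a) applies to every model drawn from $\mathcal D_0$, and Lemma 3(b) to every model drawn from $\mathcal D_1$. The probabilities that $c(\mathbf 0)=0$ under these two distributions therefore differ by at least $1/3$.

Let $c$ have cost $N$. Its executions under $\mathcal D_*$ and $\mathcal D_0$ can be coupled to coincide unless the former reads the selected table $G_k$. The execution under $\mathcal D_*$ is independent of $k$, so this has probability at most $N/2^b$.

Under both $\mathcal D_*$ and $\mathcal D_1$, distinct evaluations of $F$ return uniformly random distinct values, as long as no two evaluated points have XOR equal to $s$. These executions can thus be coupled to coincide unless the execution under $\mathcal D_*$ evaluates such a pair. That execution is independent of $s$, so this has probability at most $\binom N2/(2^b-1)$.

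Combining the two couplings gives

$$\frac13\le\frac{N+\binom N2}{2^b-1}\le\frac{N^2}{2^b-1}.$$

Hence $N\ge\sqrt{(2^b-1)/3}\ge2^{b/2}/3$. ∎
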